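# ON SIMPLEX ORDERINGS FOR THE INCREMENTAL METHOD: NESTED DISSECTIONS IN DIMENSION THREE AND HIGHER

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized incremental method for piecewise linear relaxations needs an ordering of simplices in which the last vertex of each simplex is the first vertex of the next. Burlacu proved that the generalized red refinement preserves such orderings. We show that in dimension $d\ge3$ every nested dissection of a convex polytope has one, and that any two distinct vertices can be prescribed as its ends. A dissection is nested if it arises from recursive face-to-face subdivisions into convex cells, with no compatibility between neighboring cells. The statement fails in the plane, for every convex polygon with at least six vertices. Still, for all $d\ge2$, orderings are preserved by every rule that replaces a simplex with a consistent triangulation of it. For $d\ge5$, we further prove that an arbitrary dissection of a convex polytope has an ordering once each of its simplices has been red refined.

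## 1. Introduction

A non-convex mixed-integer nonlinear program can be solved to a given tolerance through a sequence of mixed-integer linear relaxations. In the framework of Burlacu, Geißler, and Schewe [5], the domain of each nonlinear function is divided into simplices, and a simplex is refined when the relaxation is too weak on it. The relaxations are modeled by a generalization [9] of the incremental method of Markowitz and Manne [15]. This model traverses all simplices, entering and leaving each one through two different vertices. A refinement rule can therefore only be used with it if such a traversal continues to exist. Other formulations avoid this requirement, see [20], but we are concerned with the classical one.

Existence is well understood if any two simplices are joined by a chain of simplices with common facets. Demaine, Eppstein, Erickson, Hart, and O'Rourke [7] construct orderings for connected simplicial manifolds, and closed ones for $d\ge3$ if there are at least two simplices. Mitchell [16] treats two- and three-dimensional grids. Geißler [9] and, in the language of hypergraphs, Lonc and Naroski [14] work with facet-connectedness alone.

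Adaptive refinement creates hanging nodes, which destroy facet-connectedness. The results known to us for this situation concern individual rules. Mitchell [17] passes entry and exit vertices down a refinement tree for several standard rules in dimensions two and three. In arbitrary dimension, the longest-edge bisection is covered in [5]. The closest work is Burlacu's theorem [4, Theorem 4.3] that the red refinement of Freudenthal [3, 8] preserves orderings.

We replace these rule-specific arguments by a general theorem. For $d\ge3$, every nested dissection has an ordering between any two distinct vertices (Theorem 3.5). The intermediate cells need not be simplices, so the theorem also covers binary space partitions and octrees whose leaves are triangulated independently. Its combinatorial form contains the facet-connected case for $d\ge3$. The restriction on $d$ is necessary (Theorem 4.4). A separate planar argument nevertheless extends Burlacu's theorem to all consistent refinement rules in every dimension $d\ge2$ (Theorem 5.1). For $d\ge5$, we can replace nestedness by a local condition, which any dissection satisfies after one uniform red refinement (Theorem 6.2).

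Section 2 collects definitions and known results. The main theorem is proved in Section 3, and the plane is treated in Section 4. Section 5 draws the consequence for refinement rules, Section 6 deals with dissections that are not nested, and Section 7 lists what remains open.

## 2. Preliminaries

Let $d\ge2$. All polytopes are convex and, except for faces, full-dimensional in $\mathbb R^d$. The vertex set of a polytope $P$ is $\mathcal V(P)$. A *family* $\mathcal T$ is a finite nonempty set of simplices, and $\mathcal V(\mathcal T)$ is the union of their vertex sets.

A family is a *dissection* of $P$ if its simplices have disjoint interiors and union $P$. It is a *consistent triangulation* if, in addition, any two simplices meet in a common, possibly empty, face. Since the vertices of $P$ are extreme points, every dissection $\mathcal T$ of $P$ satisfies

$$\mathcal V(P)\subseteq\mathcal V(\mathcal T).\tag{1}$$

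**Definition 2.1.** An *ordering of $\mathcal T$ from $a$ to $b$* is an enumeration $S_1,\dots,S_n$ of $\mathcal T$ together with points $a=v_0,v_1,\dots,v_n=b$ such that $v_{i-1}$ and $v_i$ are distinct vertices of $S_i$ for all $i$. It is *closed* if $a=b$.

The existence of an ordering is exactly what properties (O1) and (O2) of [4] demand.

We mostly use a graph formulation. A *selection* for $\mathcal T$ picks one edge of each simplex. We regard it as a multigraph $G$ on $\mathcal V(\mathcal T)$ with $|\mathcal T|$ edges. A multigraph is *Eulerian* if it has a closed trail through all its edges. Equivalently, all degrees are even and all edges lie in one component. We write $+$ for the union of edge multisets. For $a\ne b$, an ordering from $a$ to $b$ exists if and only if $G+ab$ is Eulerian for some selection $G$.

A *matching* on a set is a collection of pairwise disjoint two-element subsets. These pairs need not be edges of simplices.

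**Definition 2.2.** *Nested* dissections are defined recursively. If $P$ is a simplex, then $\{P\}$ is nested. Further, let $P$ be the union of $k\ge2$ polytopes $Q_1,\dots,Q_k$ with disjoint interiors, any two of which meet in a common, possibly empty, face. If $\mathcal T_i$ is a nested dissection of the *cell* $Q_i$ for each $i$, then $\mathcal T_1\cup\dots\cup\mathcal T_k$ is a nested dissection of $P$.

The dissections $\mathcal T_i$ need not agree on common faces. Consistent triangulations are nested, as are dissections obtained by repeatedly cutting a cell with a hyperplane. Replacing a simplex by a nested dissection of it preserves nestedness.

The proof of the main theorem uses only the following property, a weak relative of Hochster's constructibility [11].

**Definition 2.3.** A family is *gluable* if it consists of one simplex, or if it is the disjoint union of two gluable families $\mathcal T_1,\mathcal T_2$ with $|\mathcal V(\mathcal T_1)\cap\mathcal V(\mathcal T_2)|\ge d$.

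**Example 2.4.** A facet-connected family is gluable, since its simplices can be added one at a time. The converse fails. Take two tetrahedra with a common facet and red refine one of them. The other shares at most one vertex with each of the eight children, but it shares three vertices with the family of all children.

The next two results are needed only in Section 6.

**Proposition 2.5** ([10, (1.3) and Corollary 3]). *If an affine function $g$ is positive on a simplex $S$, then*
$$\int_S g(x)^{-(d+1)}\,dx=\frac{\operatorname{vol}(S)}{\prod_{v\in\mathcal V(S)}g(v)}.$$

**Proposition 2.6** (Kaiser and Vrána [12, Theorem 4 and Section 11]). *In a 5-connected line graph of minimum degree at least 6, any two distinct nodes are the ends of a Hamiltonian path.*

The last result is a form of Barnette's conjecture, which was proved in a recent preprint [18]. It is used only for Proposition 4.3, on which nothing else depends.

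**Proposition 2.7** ([13, Theorem 3]). *Every simple 3-connected cubic bipartite planar graph has a Hamiltonian cycle that avoids any one prescribed edge.*

## 3. Ordering Result

An induction on single trails does not work. If both prescribed ends lie in the same part of a gluable family, the traversal may have to leave that part and return to it. We therefore prescribe an arbitrary matching, whose pairs stand for excursions outside the family. Strengthening the claim to many parity patterns at once is in the spirit of Catlin's collapsible graphs [6]. We begin with three lemmata.

**Lemma 3.1.** *Every nested dissection is gluable. Every gluable family satisfies $|\mathcal V(\mathcal T)|\le|\mathcal T|+d$.*

*Proof.* Let $Q_i$ and $\mathcal T_i$ be as in Definition 2.2. By induction, each $\mathcal T_i$ is gluable. A generic segment between interior points of two cells avoids all faces of dimension at most $d-2$, so it changes cells only through common facets. We can thus number the cells such that each $Q_i$ with $i\ge2$ shares a facet with an earlier cell. This facet has at least $d$ vertices. By (1), they belong to both $\mathcal V(\mathcal T_i)$ and $\mathcal V(\mathcal T_1\cup\dots\cup\mathcal T_{i-1})$. Hence all partial unions are gluable.

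The bound holds for one simplex. For a union as in Definition 2.3, induction gives $|\mathcal V(\mathcal T)|\le(|\mathcal T_1|+d)+(|\mathcal T_2|+d)-d$. □

**Lemma 3.2.** *Let $K$ be a nonempty matching among the edges of an Eulerian multigraph. Then the other edges can be partitioned into $|K|$ trails whose $2|K|$ ends are the points covered by $K$, each occurring once.*

*Proof.* Delete the edges of $K$ from a closed trail through all edges. This leaves $|K|$ pieces, and each end of a deleted edge becomes one end of one piece. These ends are distinct because $K$ is a matching. □

**Lemma 3.3.** *Let $n_1,n_2\ge1$ be integers. Let $V_1,V_2$ be finite sets such that $W=V_1\cap V_2$ satisfies $|W|\ge3$ and $|V_i\setminus W|\le n_i$ for $i=1,2$. Let $M$ be a matching on $V_1\cup V_2$ with $|M|\le n_1+n_2$, and let $O$ be the set of points it covers. Then there are sets $O_i\subseteq V_i$ such that*

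- (a) *the symmetric difference of $O_1$ and $O_2$ is $O$;*
- (b) *$|O_i|$ is even and at most $2n_i$ for $i=1,2$;*
- (c) *$O_1\cap O_2\neq\emptyset$, or an edge of $M$ joins $O_1\setminus O_2$ to $O_2\setminus O_1$.*

*Proof.* Put $m=|M|$, $w=|O\cap W|$, and $p_i=|O\cap(V_i\setminus W)|$. Then

$$p_1+p_2+w=2m,\qquad p_i+1\le n_i+1\le2n_i.\tag{2}$$

We place the $p_i$ points of $O\cap(V_i\setminus W)$ in $O_i$. It remains to add points of $W$.

First, let $w\ge3$, and consider the intervals
$$I=[p_1+1,\;p_1+w-1],\qquad J=[2m-2n_2,\;2n_1].$$
The interval $I$ contains an even integer. The interval $J$ is nonempty and has even endpoints. By (2), we have $p_1+1\le2n_1$ and $2m-2n_2\le2m-p_2-1=p_1+w-1$, so the intervals intersect. Their intersection equals $I$ or contains an endpoint of $J$. In both cases it contains an even integer $s$.

Add $s-p_1$ points of $O\cap W$ to $O_1$ and the others to $O_2$. Then $|O_1|=s$ and $|O_2|=2m-s$, so (a) and (b) hold. Each set has received at least one point of $W$.

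Now let $w\le2$. Choose $k_i\in\{1,2\}$ such that $p_i+k_i$ is even. This is the least even number above $p_i$, so $p_i+k_i\le2n_i$ by (2). Also by (2), $k_1+k_2\equiv w\pmod 2$. Hence $|k_1-k_2|\le w$, and
$$t=\tfrac12(k_1+k_2-w)$$
is a nonnegative integer. The numbers $k_1-t$ and $k_2-t$ are nonnegative and sum to $w$. Moreover, $w+t=\frac12(k_1+k_2+w)\le3\le|W|$.

We can therefore add the same $t$ points of $W\setminus O$ to both sets and divide $O\cap W$ so that $O_i$ receives $k_i-t$ points. Again (a) and (b) hold, and each set has received at least one point of $W$.

Finally, suppose that (c) fails in either case. Then $O_1$ and $O_2$ are disjoint, and every edge of $M$ lies within one of them. Exchange a point $x\in O_1\cap W$ with a point of $O_2\cap W$. This preserves (a) and (b). The partner of $x$ in $M$ stays in $O_1$, so (c) now holds. □

**Theorem 3.4.** *Let $d\ge3$, let $\mathcal T$ be gluable, and let $M$ be a nonempty matching on $\mathcal V(\mathcal T)$. There is a selection $G$ for $\mathcal T$ such that $G+M$ is Eulerian if and only if $|M|\le|\mathcal T|$.*

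*Proof.* If $G+M$ is Eulerian, each of the $2|M|$ points covered by $M$ lies on a selected edge. Hence $|M|\le|\mathcal T|$.

We prove the converse by induction on $|\mathcal T|$. For a single simplex, $M$ consists of one of its edges, and we select that edge.

Otherwise, let $\mathcal T_1,\mathcal T_2$ be as in Definition 2.3. Put $n_i=|\mathcal T_i|$, $V_i=\mathcal V(\mathcal T_i)$, and $W=V_1\cap V_2$. We have $|W|\ge d\ge3$, and Lemma 3.1 gives $|V_i\setminus W|\le n_i$. Let $O_1,O_2$ be the sets from Lemma 3.3.

A *link* is either an edge of $M$ between $O_1\setminus O_2$ and $O_2\setminus O_1$, or a point of $O_1\cap O_2$, regarded as a trail of length zero. Each link has a first end in $O_1$ and a second end in $O_2$. Let $L_1$ and $L_2$ be the sets of first and second ends, and let $N_i$ be the set of edges of $M$ with both ends in $O_i$.

By (a), $M$ is the disjoint union of $N_1$, $N_2$, and the links of length one. Furthermore, $N_i$ is a perfect matching of $O_i\setminus L_i$, and the points of $L_i$ correspond bijectively to the links. By (b) and (c), the number of links is $2r$ for some integer $r\ge1$.

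Choose any perfect matching $K_1$ of $L_1$. The matching $N_1\cup K_1$ is nonempty and has $|O_1|/2\le n_1$ edges. By induction, there is a selection $G_1$ for $\mathcal T_1$ such that $G_1+N_1+K_1$ is Eulerian. Lemma 3.2 partitions $G_1+N_1$ into $r$ trails whose ends are the points of $L_1$, each occurring once.

Extend these trails at both ends by the corresponding links. The resulting trails $R_1,\dots,R_r$ partition the edges of $G_1+(M\setminus N_2)$. Their ends are the points of $L_2$, each occurring once. The pairs of ends therefore form a perfect matching $K_2$ of $L_2$.

The matching $N_2\cup K_2$ is nonempty and has $|O_2|/2\le n_2$ edges. By induction, there is a selection $G_2$ for $\mathcal T_2$ such that $G_2+N_2+K_2$ is Eulerian. In a closed trail through all its edges, replace each edge of $K_2$ by the trail $R_j$ with the same ends. We obtain a closed trail through all edges of $G_1+G_2+M$. □

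**Theorem 3.5.** *Let $d\ge3$, and let $\mathcal T$ be a nested dissection of a polytope or, more generally, a gluable family. Then $\mathcal T$ has an ordering from $a$ to $b$ for any two distinct points $a,b\in\mathcal V(\mathcal T)$. If $|\mathcal T|\ge2$, it also has a closed ordering.*

*Proof.* For the first claim, apply Lemma 3.1 and Theorem 3.4 with $M=\{ab\}$. For the second, take two common vertices $x,y$ of the families $\mathcal T_1,\mathcal T_2$ in Definition 2.3. Order $\mathcal T_1$ from $x$ to $y$ and $\mathcal T_2$ from $y$ to $x$. □

The proof is constructive and treats each subfamily in the recursion once. For fixed $d$, and given the unions of Definition 2.3, it orders $n$ simplices in $O(n^2)$ steps.

## 4. The Planar Case

For $d=2$, two parts may share only two vertices, so Lemma 3.3 is not available. We first prove what is needed for refinement rules and then show that Theorem 3.5 itself fails.

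**Lemma 4.1.** *Let $\mathcal T$ be a consistent triangulation of a triangle $abc$. Color the edges of $\mathcal T$ on the side $ab$ black and the other boundary edges white. Then the interior edges can be colored black and white such that every triangle has edges of both colors.*

*Proof.* We may assume $|\mathcal T|\ge2$. Let $D$ be the connected graph on $\mathcal T$ in which triangles with a common edge are adjacent. We choose a set of roots.

If $D$ has a cycle $S_1,\dots,S_k$, its triangles are the roots. We reserve the edges $S_i\cap S_{i+1}$, with indices modulo $k$.

Otherwise, $D$ is a tree and has two leaves. A leaf has two boundary edges. They meet in one of $a,b,c$, and the leaf is the only triangle at that point. Hence some leaf lies at $a$ or $b$ and already has edges of both colors. This leaf is the only root, and no edge is reserved.

Take a spanning forest of $D$ with exactly one root in each component. Color arbitrarily all interior edges that are neither reserved nor correspond to forest edges. Then process the non-root triangles, children before parents. When a triangle is processed, only the edge shared with its parent is uncolored. We color it so that the triangle has both colors.

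In the cycle case, each $S_i$ now has exactly one colored edge. We give $S_i\cap S_{i+1}$ the opposite color. □

**Theorem 4.2.** *Every consistent triangulation of a triangle $abc$ has an ordering from $a$ to $b$.*

*Proof.* Color the edges by Lemma 4.1, and select in each triangle the edge whose color occurs once. A vertex of a triangle lies on the selected edge exactly if the two edges of the triangle at that vertex differ in color. The degree of a point in the selection $G$ is thus the number of color changes around it. This number is odd only at $a$ and $b$, so all degrees in $G+ab$ are even.

Among all selections with this property, take one for which $G+ab$ has the fewest components, not counting isolated points. We use the flip of Demaine et al. [7] to show that there is only one.

Every component contains a selected edge. If there are several components, then two adjacent triangles $xyp$ and $xyq$ have their selected edges in different ones. These edges are disjoint, and each contains $x$ or $y$. We may therefore assume that they are $xp$ and $yq$. Select $yp$ and $xq$ instead. No degree changes. A graph with even degrees has no bridge, so both components stay connected when the old edges are deleted. The new edges join them, which contradicts minimality. □

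The children of a planar red refinement have sides parallel to those of their parent. By Proposition 2.7, this property alone suffices, whatever the hanging nodes are. The graph in the following proof goes back to Tutte [19].

**Proposition 4.3.** *Every dissection $\mathcal T$ of a triangle $abc$ into triangles with sides parallel to those of $abc$ has an ordering from $a$ to $b$.*

*Proof.* Let $|\mathcal T|\ge2$. After an affine map, all triangles are equilateral. Each of $a,b,c$ lies in exactly one triangle, and these three triangles are distinct. Every other point of $\mathcal V(\mathcal T)$ is a vertex either of six triangles or of three triangles that together fill a straight angle. In the first case, we divide the six triangles into two consecutive triples.

Form a graph with a node for each triangle and a node for each such triple, joined to its three triangles. Add a node $\omega$, drawn outside $abc$ and joined to the triangles at $a,b,c$. This graph is simple, cubic, bipartite, and planar. Its edges correspond bijectively to the pairs $(S,v)$ with $S\in\mathcal T$ and $v\in\mathcal V(S)$.

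We claim that at least three edges leave any nonempty node set $X$ with $\omega\notin X$. This is clear if $X$ contains no triangle. Otherwise, the convex hull of the triangles in $X$ has at least three extreme points. Let $v$ be one of them, and let $S\in X$ have $v$ as a vertex. Either the edge $(S,v)$ leaves $X$, or it leads to a triple in $X$. This triple fills a straight angle at $v$, so one of its triangles is not in $X$. In both cases an edge that belongs to $v$ leaves $X$, which proves the claim.

The graph is thus 3-edge-connected and, being simple and cubic, 3-connected. By Proposition 2.7, it has a Hamiltonian cycle that avoids the edge belonging to $c$. Read from $\omega$, this cycle gives an ordering from $a$ to $b$. □

**Theorem 4.4.** *Every convex polygon with at least six vertices has a nested dissection that has no ordering.*

*Proof.* Choose three pairwise disjoint sides. Along each, cut off a trapezoid by a parallel line. We take the trapezoids so thin that they are pairwise disjoint and contain no further vertex of the polygon.

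Consider such a trapezoid $uu'q'q$, where $uu'$ is the chosen side, and let $r$ be the midpoint of $uu'$. Divide it into the triangles
$$uqr,\qquad qrq',\qquad u'q'r.$$
In the remaining polygon $P'$, join the midpoints of consecutive sides, and triangulate the polygon of midpoints by diagonals. Every vertex of $P'$ then lies in exactly one triangle inside $P'$. The four cells meet face to face and are triangulated consistently, so the dissection is nested.

Suppose that it has an ordering, and let $G$ be the selection formed by the edges $v_{i-1}v_i$. One trapezoid contains neither end of the ordering, so its points $u,u',q,q',r$ have even degree in $G$.

Each of $u,u'$ lies in only one triangle and thus has degree zero. This forces the selected edges $qr$ and $q'r$ in the two outer triangles. Parity at $r$ then forces the selected edge $qq'$ in $qrq'$. The point $q$ is a vertex of exactly one further triangle, and by parity its selected edge avoids $q$. The same holds for $q'$.

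Hence the cycle $qrq'$ is a component of $G$. This is impossible, because $G$ is a trail with more than three edges. □

## 5. Incremental Method for General Refinement Rules

We now return to the refinement step of the solution framework in [4, 5].

**Theorem 5.1.** *Let $\mathcal T$ be a dissection with an ordering, and let $\mathcal T'$ arise by replacing a simplex $S_l$ with a dissection $\mathcal R$ of $S_l$. Assume that*

- (i) *$d\ge2$ and $\mathcal R$ is a consistent triangulation, or*
- (ii) *$d\ge3$ and $\mathcal R$ is nested.*

*Then $\mathcal T'$ has an ordering in which the simplices of $\mathcal R$ take the place of $S_l$. All other simplices keep their order and their first and last vertices.*

*Proof.* The points $v_{l-1}$ and $v_l$ are distinct vertices of $S_l$, and by (1) they belong to $\mathcal V(\mathcal R)$. Theorem 3.5 for $d\ge3$ and Theorem 4.2 for $d=2$ give an ordering of $\mathcal R$ from $v_{l-1}$ to $v_l$. We insert it in place of $S_l$. □

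The red refinement triangulates a simplex consistently [3, 8], so [4, Theorem 4.3] is a special case of (i). The same is true of the result on the longest-edge bisection in [5]. Case (i) also permits any number of new vertices at arbitrary positions, and the rule may change from step to step. Thus every consistent rule that satisfies the convergence condition of [5], called $\delta$-preciseness, can be combined with the incremental method.

## 6. Dissections That Are Not Nested

An arbitrary dissection need not be gluable. We show that any two complementary parts of it nevertheless share $d$ vertices. The idea of detecting vertices as poles of an integral transform is taken from [10]; see also [1].

**Lemma 6.1.** *If a dissection of a polytope $P$ is the disjoint union of two families $\mathcal A$ and $\mathcal B$, then $|\mathcal V(\mathcal A)\cap\mathcal V(\mathcal B)|\ge d$.*

*Proof.* Let $Z=\mathcal V(\mathcal A)\cap\mathcal V(\mathcal B)$, and suppose that $|Z|<d$. On the vector space of affine functions $g\colon\mathbb R^d\to\mathbb R$, define the rational function
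$$F_{\mathcal A}(g)=\sum_{S\in\mathcal A}\frac{\operatorname{vol}(S)}{\prod_{v\in\mathcal V(S)}g(v)},$$
and define $F_{\mathcal B}$ in the same way. The linear forms $g\mapsto g(v)$ are pairwise non-proportional. We call $v$ a *pole* of a rational function if this form divides its reduced denominator.

The reduced denominator of $F_{\mathcal A}$ is a product of distinct forms $g(v)$ with $v\in\mathcal V(\mathcal A)$. The function $F_{\mathcal A}$ is homogeneous of degree $-(d+1)$, and it is nonzero because $F_{\mathcal A}(1)>0$. It therefore has at least $d+1$ poles. The same holds for $F_{\mathcal B}$.

By Proposition 2.5,

$$F_{\mathcal A}(g)+F_{\mathcal B}(g)=\int_Pg(x)^{-(d+1)}\,dx\tag{3}$$

on the open set of all $g$ that are positive on $P$. We can also evaluate the integral with a triangulation of $P$ that has no additional vertices. Hence all poles of $F_{\mathcal A}+F_{\mathcal B}$ lie in $\mathcal V(P)$. A pole of one summand outside $Z$ is not a pole of the other, so it is a pole of the sum. All poles of both summands thus lie in $Z\cup\mathcal V(P)$. In particular, $P$ has a vertex in $\mathcal V(\mathcal A)\setminus Z$ and a vertex in $\mathcal V(\mathcal B)\setminus Z$.

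The edge graph of $P$ is $d$-connected by Balinski's theorem [2], so these two vertices are joined by $d$ internally disjoint paths. As point sets, the paths meet only in their ends, and so one of them avoids $Z$. By (1), each vertex on this path lies in exactly one of $\mathcal V(\mathcal A)$ and $\mathcal V(\mathcal B)$. Hence $P$ has an edge $E=[a,b]$ with
$$E\cap Z=\emptyset,\qquad a\notin\mathcal V(\mathcal B),\qquad b\notin\mathcal V(\mathcal A).$$
Each of $F_{\mathcal A}$ and $F_{\mathcal B}$ has at most one pole on $E$.

Let $h$ be an affine function that vanishes on $E$ and is positive on $P\setminus E$. Put $g=h+\varepsilon$ and let $\varepsilon\downarrow0$. In each reduced denominator, at most one factor equals $\varepsilon$, and the others stay bounded away from zero. The left side of (3) is therefore $O(\varepsilon^{-1})$.

Now choose $w_1,\dots,w_{d-1}\in P$ such that $a,b,w_1,\dots,w_{d-1}$ are affinely independent. For $\varepsilon\le1$, the simplex with vertices $a$, $b$, and $a+\varepsilon(w_j-a)$, $j=1,\dots,d-1$, lies in $P$. Its volume is a positive constant times $\varepsilon^{d-1}$, and $g=O(\varepsilon)$ on it. The right side of (3) is thus at least a positive constant times $\varepsilon^{-2}$, a contradiction. □

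**Theorem 6.2.** *Let $d\ge5$, and let $\mathcal T$ be a dissection of a polytope that can be partitioned into gluable families of at least $d-1$ simplices each. Then $\mathcal T$ has an ordering from $a$ to $b$ for any two distinct points $a,b\in\mathcal V(\mathcal T)$.*

*Proof.* We call the families of the partition *blocks*. We first find a trail that visits all blocks and then expand it by Theorem 3.4.

Let $H$ be the graph in which each block $\mathcal C$ is joined to the points of $\mathcal V(\mathcal C)$ and to one new leaf of its own. Every edge of $H$ is incident with a block, and every block has degree at least $d+2\ge7$. The line graph of $H$ thus has minimum degree at least 6.

Delete at most four edges of $H$. The remaining edges at each block form a nonempty clique in the line graph. If the remaining line graph were disconnected, the blocks would split into two nonempty classes with no point still adjacent to both. By Lemma 6.1, at least five points were adjacent to both classes before the deletion, and each deleted edge affects at most one of them. Hence the line graph of $H$ is 5-connected.

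By Proposition 2.6, it has a Hamiltonian path $e_1,\dots,e_N$ such that $e_1$ is incident with $a$ and $e_N$ is incident with $b$. Let $x_i$ be the common node of $e_i$ and $e_{i+1}$ for $1\le i<N$, and put $x_0=a$ and $x_N=b$. Both $x_{i-1}$ and $x_i$ are ends of $e_i$. The edges $e_i$ with $x_{i-1}\ne x_i$ therefore form a trail $R$ in $H$ from $a$ to $b$ whose nodes are the $x_i$. None of these nodes is a new leaf. The edge from a block to its new leaf is some $e_i$ with $1<i<N$, and then $x_i$ is that block. So $R$ visits every block.

Replace each passage $u,\mathcal C,u'$ of $R$ by an edge $uu'$. Since $R$ repeats no edge, the edges that come from $\mathcal C$ form a nonempty matching $M_{\mathcal C}$ on $\mathcal V(\mathcal C)$. The multigraph $\Gamma=ab+\sum_{\mathcal C}M_{\mathcal C}$ is Eulerian. By Lemma 3.1,
$$2|M_{\mathcal C}|\le|\mathcal V(\mathcal C)|\le|\mathcal C|+d\le2|\mathcal C|+1,$$
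and hence $|M_{\mathcal C}|\le|\mathcal C|$.

We now treat the blocks one at a time. By Lemma 3.2, $\Gamma-M_{\mathcal C}$ splits into trails whose pairs of ends form a matching $K$ on $\mathcal V(\mathcal C)$ with $|K|=|M_{\mathcal C}|$. Theorem 3.4 gives a selection $G_{\mathcal C}$ for $\mathcal C$ such that $G_{\mathcal C}+K$ is Eulerian. Substituting the trails for the edges of $K$ shows that $\Gamma-M_{\mathcal C}+G_{\mathcal C}$ is Eulerian, and we continue with this multigraph as $\Gamma$. In the end, $\Gamma=G+ab$ for a selection $G$ for $\mathcal T$. □

**Corollary 6.3.** *Let $d\ge5$. If every simplex of an arbitrary dissection of a polytope is red refined once, the result has an ordering between any two of its distinct vertices.*

*Proof.* The $2^d\ge d-1$ children of each simplex form a consistent triangulation, which is gluable by Lemma 3.1. Theorem 6.2 applies. □

In contrast to [4, Theorem 4.3], the corollary does not assume that the initial dissection has an ordering.

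## 7. Conclusion

In dimension at least three, every nested dissection can be ordered for the incremental method, with any two distinct vertices as ends. The plane is a true exception to this statement. Even there, all rules that refine a triangle consistently preserve orderings. From dimension five on, one uniform red refinement makes every dissection of a polytope orderable.

Three questions are not settled here. We do not know whether every dissection of a polytope has an ordering for $d\ge3$. We have also not proved Theorem 6.2 for $d=3$ or $d=4$. Our argument would cover $d=4$ if 4-connected line graphs were known to be Hamilton-connected. Finally, the counterexample of Theorem 4.4 needs six vertices, so it leaves open the case of arbitrary dissections of triangles and rectangles.
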